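# Robust $H_\infty$ Filtering of Differential-Algebraic Systems with a Mass Matrix of Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a filter gains from having dynamics when the mass matrix of a stable, impulse-free descriptor system is known only up to a constant factor in $[1,\kappa]$. For a linear plant, let $\mu(\kappa)$ be the best $H_\infty$ level of a linear time-invariant filter, and $\mu_0>0$ that of a memoryless linear gain. We prove that $1-\mu(\kappa)^2/\mu_0^2\le(\pi^4+o(1))/\log^2\kappa$ for every fixed plant as $\kappa\to\infty$. An RLC circuit attains the constant $\pi^4$. Under a nondegeneracy condition, we compute the exact constant of each plant and construct asymptotically optimal filters. Nonlinear filters can escape this law. Suppose that linear dynamics help for every finite $\kappa$, and that the error of a best gain peaks at neither zero nor infinite frequency. Then a Lipschitz filter with $O(\log\kappa)$ states stays below $\mu_0$ by a margin independent of $\kappa$, even under small Lipschitz and time-varying uncertainties.

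*keywords*: Robust Filtering, Descriptor Systems, Uncertain Mass Matrix, Performance Limitations, Nonlinear $H_\infty$

## 1 Introduction

The mass matrix $\mathbf E$ of a descriptor model contains its inertias, inductances or capacitances. Abbaszadeh [1] designs dynamical $H_\infty$ filters for uncertain Lipschitz descriptor systems by linear matrix inequalities (LMIs), and lists uncertainty in $\mathbf E$ as an open problem.

That design already covers one such uncertainty. Its Lyapunov function is a plant term plus a filter term, so its guarantee survives when the plant's mass matrix is multiplied by any $\theta>0$. The same structure shows that the guarantee also holds for the feedthrough term alone, with the filter dynamics deleted. This suggests a question: *what are the dynamics of a filter worth when the mass matrix is known to within a factor $\kappa$?*

LMI methods for parametric uncertainty [6, 14] give upper bounds on the optimal level for a given uncertainty set. Conservatism of block-diagonal Lyapunov matrices in observer design is discussed in [3]. Kjellqvist [9] bounds the minimax performance of nonlinear estimators from both sides, for a finite set of discrete-time models and a terminal error. Limits imposed by a single uncertain parameter are known for feedback stabilization, in the gain margin [8] and delay margin [11] problems. We know of no earlier result on how the optimal filtering level depends on the range of an unknown time scale.

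**Three parts of the answer:**

- **Universal bound.** For every stable, impulse-free linear plant, linear dynamics reduce the squared level by a fraction of at most $(\pi^4+o(1))/\log^2\kappa$.
- **Exact rate.** For a nondegenerate plant, the squared level is reduced by $(\pi^4q+o(1))/\log^2\kappa$, where $q$ is the value of an explicit quadratic program.
- **Nonlinear filters.** If the memoryless error peaks only at finite nonzero frequencies, and linear dynamics help for every $\kappa$, then a nonlinear filter retains a fixed improvement for all $\kappa$.

The linear results rest on Bode's observation [4] that the imaginary part of a slowly varying frequency response is about $\pi/2$ times the logarithmic slope of its real part. The nonlinear filter is a linear bank followed by a static map. This is the architecture of the nonlinear Luenberger observers for an unknown oscillator [12] and for linear systems with unknown parameters [2]. As in [2], the static map comes from McShane's extension formula [10]. The guarantees in [2] require bounded parameter sets and an injectivity (excitation) hypothesis. Our estimate is a global $\mathcal L_2$ bound, uniform over all time scales, with no excitation hypothesis. It yields a causal substitute for the Hilbert transform; see [13] for other such substitutes.

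Section 2 states the problem. Section 3 proves the limitations, and Section 4 constructs asymptotically optimal linear filters. Section 5 gives the nonlinear filter and Section 6 its robustness. Section 7 treats the circuit example, and Section 8 concludes.

## 2 Preliminaries and Problem Statement

Consider the systems of [1], without control input and with an unknown constant $\theta>0$:

$$
(\Sigma_\theta):\quad
\begin{aligned}
\theta\mathbf E\dot x&=(A+\Delta A(t))x+\Phi(x)+Bw,\qquad \mathbf Ex(0)=0,\\
y&=(C+\Delta C(t))x+\Psi(x)+Dw,\qquad z=Hx.
\end{aligned}
$$

The data are real, $y\in\mathbb R^p$ and $z\in\mathbb R^r$. The pair $(\mathbf E,A)$ is regular, impulse free and stable, so $(s\mathbf E-A)^{-1}$ is proper and stable. The maps $\Phi,\Psi$ vanish at zero and have global Lipschitz constants $\gamma_1,\gamma_2$. Also $\Delta A=M_1\Delta(t)N$ and $\Delta C=M_2\Delta(t)N$, where $\Delta$ is measurable and $\|\Delta(t)\|\le1$. Trajectories are locally square integrable, with $\mathbf Ex$ absolutely continuous.

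The *nominal plant* has $\Phi=0$, $\Psi=0$ and $\Delta=0$. Its transfer matrices are $G_z(\theta s)$ and $G_y(\theta s)$, where

$$G_z(s)=H(s\mathbf E-A)^{-1}B,\qquad G_y(s)=C(s\mathbf E-A)^{-1}B+D .$$

After deleting redundant outputs, we may assume that no nonzero constant row vector annihilates $G_y$ identically. No rank condition is placed on $D$.

### 2.1 Filter Structure

A *filter* is a causal map $y\mapsto z_F$ that does not depend on $\theta$. By a *linear filter* we mean a real, stable, proper rational matrix $F(s)$ of any order. The filter of [1] is

$$
\begin{aligned}
\mathbf E\dot x_F&=A_Fx_F+B_Fy+\mathcal E_1\Phi(x_F)+\mathcal E_2\Psi(x_F),\qquad \mathbf Ex_F(0)=0,\\
z_F&=C_Fx_F+D_Fy+\mathcal E_3\Psi(x_F).
\end{aligned}\tag{1}
$$

A filter is *memoryless* if $z_F(t)$ is a function of $y(t)$. This differs from the static-gain observer of [1], which has a state.

### 2.2 Disturbance Attenuation Level

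A filter has *level* $\mu$ if $\int_0^{t}|z-z_F|^2\le\mu^2\int_0^{t}|w|^2$ for all $t$ and all admissible trajectories. For $f\in\mathbb C^{r\times p}$ and $\omega\in[0,\infty]$, put

$$J(f,\omega)=\|G_z(i\omega)-fG_y(i\omega)\|^2,\qquad \varphi(f)=\max_{\omega\in[0,\infty]}J(f,\omega),$$

with the spectral norm. Both functions are convex in $f$. The optimal linear levels of the nominal plant are

$$\mu(\kappa)^2=\inf_F\ \sup_{1\le\theta\le\kappa}\ \sup_{\omega>0}J(F(i\omega),\theta\omega),\qquad 
\mu_0^2=\min_{d\in\mathbb R^{r\times p}}\varphi(d).$$

The minimum exists because $\varphi$ is coercive. We fix a minimizer $d$ and assume $\mu_0>0$. Clearly $\mu(\kappa)$ is nondecreasing and at most $\mu_0$.

We write $L=\log\kappa$. The letter $K$ denotes constants independent of $\kappa$ and $\theta$. Real matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Three lemmas will be needed.

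**Lemma 1.** *There are $K,\rho>0$ with the following property. If $\kappa\ge2$ and a linear filter $F$ has level $\mu_0+1$ for the nominal plant and all $\theta\in[1,\kappa]$, then $\|F(s)\|\le K$ whenever $\operatorname{Re}s\ge0$ and $2\rho/\kappa\le|s|\le\rho$.*

**Proof:** The columns of $G_y(\theta)$, $\theta\in[1,2]$, span $\mathbb R^p$, since a row annihilating them would annihilate the rational matrix $G_y$ identically. Hence there are $\theta_l\in[1,2]$ and unit vectors $v_l$ such that

$$S(s)=[\,G_y(\theta_1s)v_1\ \cdots\ G_y(\theta_ps)v_p\,]$$

is invertible at $s=1$. Choose $\rho$ so that $\det S$ has no zero of modulus $\rho$.

By the maximum principle, $\|F(s)G_y(\theta s)\|\le\mu_0+1+\|G_z\|_\infty$ for $\operatorname{Re}s\ge0$ and $\theta\in[1,\kappa]$. Take $\theta=\rho/|s|\in[1,\kappa/2]$. Then both $F(s)S(\theta s)$ and $S(\theta s)^{-1}$ are bounded independently of $s$ and $\kappa$. ∎

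**Lemma 2.** *As $L\to\infty$, there is a smooth curve $\alpha$ of real $r\times p$ matrices, defined on an interval of length $L-o(L)$, such that $\alpha=O(1)$, $\alpha'=O(L^{-3/4})$ and*

$$\varphi\Big(\alpha+\frac{i\pi}2\alpha'\Big)\le\mu(\kappa)^2+o(L^{-2}),\tag{2}$$

*uniformly on that interval.*

**Proof:** Take $F$ with squared level at most $\mu(\kappa)^2+L^{-3}$. Put $T=L^{3/4}$ and $f(\zeta)=F(e^\zeta)$. By Lemma 1, for large $L$, $f$ is analytic and bounded by $K$ on

$$-L+T\le\operatorname{Re}\zeta\le-T,\qquad|\operatorname{Im}\zeta|\le\pi/2 .$$

For $u\in[-L+T,-T]$, the frequencies $\theta e^u$ with $\theta\in[1,\kappa]$ cover $[e^{-T},e^T]$. Since $G_z$ and $G_y$ are analytic at $0$ and $\infty$, the remaining frequencies increase the supremum of $J$ by $O(e^{-T})$. Therefore

$$\varphi(f(u+i\pi/2))\le\mu(\kappa)^2+O(L^{-3}).$$

Let $\chi$ be a smooth probability density supported in $[-1,1]$, and set

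$$\tilde f(\zeta)=\int f(\zeta-Tv)\chi(v)\,dv,\qquad -L+2T\le\operatorname{Re}\zeta\le-2T .$$

By convexity, $\tilde f$ satisfies the same inequality. Moving derivatives onto $\chi$ gives $\tilde f^{(m)}=O(T^{-m})$ across the strip.

Write $\tilde f(u+i\pi/2)=\alpha(u)+i\beta(u)$ with $\alpha,\beta$ real. Since $\tilde f$ is real on the real axis, Taylor expansion in the imaginary direction gives

$$\beta=\frac\pi2\tilde f'(u)+O(T^{-3}),\qquad \alpha'=\tilde f'(u)+O(T^{-3}).$$

Now $T^{-3}=o(L^{-2})$ and $\varphi$ is locally Lipschitz, so (2) follows. ∎

**Lemma 3.** *Let $q>0$. If a real $C^1$ function satisfies $\pi a'\ge\eta+a^2/q$ on an interval of length $\ell$, then $\eta\le\pi^4q/\ell^2$.*

**Proof:** This is the usual escape time estimate. For $\eta>0$, the function $\arctan(a/\sqrt{\eta q})$ has derivative at least $\sqrt{\eta/q}/\pi$, and it increases by at most $\pi$. ∎

## 3 Limits on $H_\infty$ Filter Performance

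We begin with a completely unknown scale, for the full nonlinear plant.

**Theorem 1.** *(a) Let $\mathcal R$ and $\mathcal R_F$ be the right-hand sides of the state equations of $(\Sigma_\theta)$ and (1). Suppose that $\mathbf E^TP_j=P_j^T\mathbf E\ge0$ for $j=1,2$, and that*

$$2x_F^TP_1^T\mathcal R_F+2x^TP_2^T\mathcal R+|z-z_F|^2\le\mu^2|w|^2\tag{3}$$

*for all $x,x_F,w$ and $\|\Delta\|\le1$. Then the filter (1) and the memoryless filter $z_F=D_Fy$ both have level $\mu$ for every $\theta>0$.*

*(b) Consider a finite-dimensional filter*

$$\dot v=\mathcal A(v,y),\qquad z_F=\mathcal C(v,y),\qquad v(0)=0,\tag{4}$$

*where $\mathcal A,\mathcal C$ are globally Lipschitz and vanish at the origin. If it has level $\mu$ for every $\theta>0$, then so does $z_F=\mathcal C(0,y)$.*

**Proof:** (a) The first two terms of (3) are the derivative of $x_F^T\mathbf E^TP_1x_F+\theta x^T\mathbf E^TP_2x$ along $(\Sigma_\theta)$ and (1). This function is nonnegative and starts at zero, so integration proves the first claim. For the second, put $x_F=0$ in (3) before integrating.

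(b) Fix a trajectory of $(\Sigma_1)$ on a bounded interval. Replacing $t$ by $t/\theta$ gives a trajectory of $(\Sigma_\theta)$, and multiplies both sides of the level inequality by $\theta$. In the original time variable the filter obeys $\dot v=\theta\mathcal A(v,y)$. By Gronwall's inequality, $v\to0$ uniformly as $\theta\to0$. Hence $\mathcal C(0,y)$ has level $\mu$ for $\theta=1$, and by rescaling for every $\theta$. ∎

**Remark 1.** The proof of [1, Theorem 1] proceeds through inequality (3). Part (a) is consistent with the numerical design there, in which $H=0.25I$ while every entry of $C_F$ has modulus below $0.006$.

The main result quantifies the loss for finite $\kappa$.

**Theorem 2.** *For every nominal plant of Section 2, as $\kappa\to\infty$,*

$$\mu_0^2\Big(1-\frac{\pi^4+o(1)}{\log^2\kappa}\Big)\le\mu(\kappa)^2\le\mu_0^2 .$$

**Proof:** We have

$$\sqrt{\varphi(f)}=\max\ \operatorname{Re}\,u^*\big(G_z(i\omega)-fG_y(i\omega)\big)v,$$

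where the maximum is over $\omega\in[0,\infty]$ and complex unit vectors $u,v$. For a maximum of affine functions depending continuously on a compact index, the subdifferential is the convex hull of the active gradients [7].

Since $d$ is a real minimizer, there are therefore finitely many triples $(\omega_j,u_j,v_j)$, active at $d$, and convex weights $\lambda_j$, such that the complex linear functional

$$\ell(f)=\sum_j\lambda_ju_j^*fG_y(i\omega_j)v_j$$

is purely imaginary on real matrices. An active triple satisfies $u_j^*(G_z-dG_y)(i\omega_j)v_j=\mu_0$. Hence

$$|\mu_0-\ell(f-d)|^2\le\varphi(f)\qquad\text{for all complex }f .$$

Take $\alpha$ from Lemma 2 and write $\ell(\alpha-d)=-ia$, with $a$ real. Then (2) gives

$$\Big(\mu_0-\frac\pi2a'\Big)^2+a^2\le\mu(\kappa)^2+o(L^{-2}),$$

and so

$$\pi\mu_0a'\ge\mu_0^2-\mu(\kappa)^2-o(L^{-2})+a^2 .$$

Apply Lemma 3 to $\mu_0a$ with $q=\mu_0^2$. ∎

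**Remark 2.** The lower bound also holds for filters (4) that are differentiable at the origin with a stable linearization. Indeed, replacing $w$ by $\varepsilon w$ and letting $\varepsilon\to0$ on each bounded interval shows that the linearization has the same level.

**Remark 3.** The theorem is asymptotic, and the $o(1)$ term depends on the plant. Since $\pi^4\approx97$, it describes very wide ranges of $\theta$.

## 4 $H_\infty$ Filter Synthesis

The exact constant of a given plant is determined by the *peaks*, the frequencies at which $J(d,\cdot)=\mu_0^2$. We impose the standard nondegeneracy conditions of semi-infinite optimization [5].

**(N1)** There are finitely many peaks $\omega_1,\dots,\omega_k\in[0,\infty]$. At each, the largest singular value of $G_z-dG_y$ is simple, and $J(d,\cdot)$ has negative second derivative (in the variable $1/\omega$ at infinity).

Choose small disjoint closed intervals $I_j$ that are neighborhoods of the peaks in $[0,\infty]$, and put $\varphi_j(f)=\max_{I_j}J(f,\cdot)$. For small real $\xi,\beta$,

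$$\varphi_j(d+\xi+i\beta)=\mu_0^2+\langle a_j,\xi\rangle-2\langle b_j,\beta\rangle+Q_j(\xi)+O(|\xi|^3+|\xi||\beta|+|\beta|^2),\tag{5}$$

which defines real matrices $a_j,b_j$ and quadratic forms $Q_j$.

To justify (5), note that $J$ is real analytic near $(d,\omega_j)$. By the implicit function theorem, the maximizing frequency is analytic in $f$. If $\omega_j=0$, first allow negative frequencies. For real $f$ the function $J(f,\cdot)$ is even, so the maximizer is $O(|\beta|)$. Restricting to $\omega\ge0$ then changes the maximum by $O(|\beta|^2)$. In this case $b_j=0$, because $J(\bar f,0)=J(f,0)$. The same reasoning applies at infinity.

**(N2)** The $a_j$ are affinely independent, and $\sum\lambda_ja_j=0$ for some $\lambda_j>0$ with $\sum\lambda_j=1$.

**(N3)** The form $Q=\sum\lambda_jQ_j$ is positive definite on $\mathcal V=\{\xi:\langle a_j,\xi\rangle=0\text{ for all }j\}$.

**Theorem 3.** *Suppose that the nominal plant satisfies (N1)–(N3). Put*

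$$b=\sum_j\lambda_jb_j,\qquad q=\max_{\xi\in\mathcal V}\big(2\langle b,\xi\rangle-Q(\xi)\big).$$

*Then*

$$\lim_{\kappa\to\infty}(\log\kappa)^2\big(\mu_0^2-\mu(\kappa)^2\big)=\pi^4q .$$

*This rate is achieved by parallel connections of first-order filters with real poles.*

**Proof:** *Upper bound on the improvement.* Split $\xi=\xi_{\mathcal V}+\xi_\perp$ orthogonally. By (N2), $|\xi_\perp|\le K\max_j\langle a_j,\xi\rangle$. By (N3), $|\xi|^2\le K(Q(\xi)+K|\xi_\perp|^2)$.

Suppose that $\varphi(d+\xi+i\beta)\le\mu_0^2+\varepsilon$, with $\xi$, $\beta$ and $\varepsilon\ge0$ small. The maximum and the $\lambda$-average of (5) give, respectively,

$$|\xi_\perp|\le K(\varepsilon+|\beta|+|\xi|^2),\qquad Q(\xi)\le K(\varepsilon+|\beta|+|\xi|^3).$$

Consequently

$$|\xi|^2+|\xi_\perp|\le K(\varepsilon+|\beta|).\tag{6}$$

In particular, $d$ is an isolated real minimizer. By convexity it is the only one.

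Take $\alpha$ from Lemma 2, and put $T=L^{3/4}$, $\xi=\alpha-d$ and $\beta=\frac\pi2\xi'$. The curve $\alpha$ is bounded and $\varphi(\alpha)\le\mu_0^2+O(1/T)$, so $\xi\to0$ uniformly. Then (6) gives $\xi=O(T^{-1/2})$.

Average $\alpha$ once more with $\chi$ at scale $T$. By convexity, (2) persists on an interval of length $L-o(L)$. Now $\beta=O(T^{-3/2})$, and (6) gives $\xi_\perp=O(T^{-3/2})$. Thus $|\beta|^2+|\xi_\perp|^2=O(L^{-9/4})$.

Put $a=\langle b,\xi\rangle$ and average (5) with the weights $\lambda_j$. Bound the cross terms by $|\xi||\beta|\le L^{-1/8}|\xi|^2+L^{1/8}|\beta|^2$, and likewise for $|\xi||\xi_\perp|$. This yields

$$\pi a'\ge\mu_0^2-\mu(\kappa)^2-o(L^{-2})+(1-o(1))Q(\xi_{\mathcal V}).$$

The definition of $q$ gives $\langle b,\xi_{\mathcal V}\rangle^2\le qQ(\xi_{\mathcal V})$. So for any fixed $q'>q$, the last term is at least $a^2/q'-o(L^{-2})$. Lemma 3 shows that the upper limit is at most $\pi^4q'$. Let $q'\downarrow q$.

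*Construction.* If $q=0$, the filter $F=d$ suffices. Otherwise let $\xi_0\in\mathcal V$ attain $q$, so that $\langle b,\xi_0\rangle=Q(\xi_0)=q$. Fix $0<c<\pi$. On a closed interval $W$ containing $[-1,0]$ in its interior and avoiding the poles of the tangent, define

$$g(t)=\pi c\,\tan\!\big(c(t+\tfrac12)\big)\,\xi_0 .$$

Extend $g$ to a smooth, compactly supported, $\mathcal V$-valued function, and set

$$R_j=-\pi\langle b_j,g'\rangle+Q_j(g)+\pi^2c^2q .$$

Since $\sec^2-\tan^2=1$, we have $\sum\lambda_jR_j=0$ on $W$.

By (N2), the map $\xi\mapsto(\langle a_j,\xi\rangle)_j$ has rank $k-1$, and its range is the orthogonal complement of $(\lambda_j)$. So there is a smooth, compactly supported, matrix-valued $h$ with

$$\langle a_j,h\rangle+R_j=0\quad\text{on }W,\text{ for all }j.\tag{7}$$

If some $\omega_j$ is $0$ or $\infty$, then $a_j\neq0$. Otherwise (N2) would force $k=1$, and then $b=0$ and $q=0$. For such an index, subtract $(\langle a_j,h\rangle+R_j)a_j/|a_j|^2$ from $h$, to the left of $W$ if $\omega_j=0$ and to the right if $\omega_j=\infty$. Then (7) holds for that index on the corresponding half-line too. The function $h$ remains smooth and is constant near $\pm\infty$.

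Define

$$\xi(u)=\frac{g(u/L)}{L}+\frac{h(u/L)}{L^2},\qquad F(s)=d+\xi(-\infty)+\int\xi'(v)\,\frac{s}{s+e^v}\,dv.\tag{8}$$

At $s=ie^u$, the fraction equals $\frac12(1+\tanh(u-v))+\frac i2\operatorname{sech}(u-v)$. Hence

$$F(ie^u)=d+\big(\xi*\tfrac12\operatorname{sech}^2\big)(u)+i\big(\xi'*\tfrac12\operatorname{sech}\big)(u).$$

The kernels are even and decay exponentially, with integrals $1$ and $\pi/2$. Since $\xi''=O(L^{-3})$,

$$F(ie^u)=d+\xi(u)+\frac{i\pi}2\xi'(u)+O(L^{-3})$$

uniformly in $u$. Substitution in (5) gives

$$\varphi_j(F(ie^u))=\mu_0^2+\frac{(\langle a_j,h\rangle+R_j)(u/L)-\pi^2c^2q}{L^2}+O(L^{-3}).$$

Let $\theta\in[1,\kappa]$, with $L$ large. If $\theta e^u\in I_j$, then $u/L$ lies in the set where (7) holds for $j$. If $\theta e^u$ lies in no $I_j$, then $J(F(ie^u),\theta e^u)$ is below $\mu_0^2$ by a fixed amount, because $F-d=O(1/L)$. The squared level of $F$ is therefore at most $\mu_0^2-\pi^2c^2q/L^2+O(L^{-3})$.

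Finally, $\xi'$ has compact support, so the Riemann sums of (8) converge uniformly on the imaginary axis. They are linear filters of the stated form. Let $c\uparrow\pi$. ∎

## 5 Nonlinear Filter Synthesis

A causal linear filter cannot hold a fixed quadrature gain over many decades without a drift in its in-phase gain. A nonlinear filter can supply the quadrature at whichever scale is present in the measurement.

Let $\mathcal H$ be the noncausal operator with Fourier multiplier $i\operatorname{sgn}\omega$. For real $y\in\mathcal L_2(\mathbb R)$, let $dm_y=|\hat y(\omega)|^2d\omega/\pi$ on $(0,\infty)$. This measure has mass $\|y\|^2$.

Fix $0<\omega_1<\dots<\omega_k$ and a nonempty set $\Theta\subset(0,\infty)$. Put

$$\delta(\omega)=\min\{1,\min_l|\omega-\omega_l|\},\qquad \psi(s)=\frac{s}{(1+s)^2},$$

$$j(\theta)=\lceil\log_2\theta\rceil,\qquad \mathcal J=\bigcup_{\theta\in\Theta}\{j(\theta),\dots,j(\theta)+8k\}.$$

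For a scalar signal $y$, let $X_j$ be the output of $\psi(2^js)$ driven by $y$, and let $X=(X_j)_{j\in\mathcal J}$.

**Lemma 4.** *There are a constant $K$, depending only on $\omega_1,\dots,\omega_k$, and a $K$-Lipschitz map $\Lambda:\ell^2(\mathcal J)\to\mathbb R$ with $\Lambda(0)=0$, such that the causal operator $(\mathcal Ny)(t)=\Lambda(X(t))$ satisfies*

$$\|\mathcal Ny-\mathcal Hy\|\le K\Big(\int\delta(\theta\omega)^2\,dm_y(\omega)\Big)^{1/2}\qquad\text{for all }\theta\in\Theta,\ y\in\mathcal L_2.\tag{9}$$

*Moreover, $\mathcal N$ is $K$-Lipschitz on $\mathcal L_2$.*

**Proof:** For $a\in\mathbb C^k$, define the bank's response to pure tones,

$$(\Gamma_\theta a)_j=\operatorname{Re}\sum_la_l\,\psi(i2^j\omega_l/\theta).$$

We claim that, for all $\theta,\theta'\in\Theta$ and $a,a'\in\mathbb C^k$,

$$\Big|\sum_la_l-\sum_la_l'\Big|\le K_0\|\Gamma_\theta a-\Gamma_{\theta'}a'\|.\tag{10}$$

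*Nearby scales.* Suppose $1/M\le\theta/\theta'\le M$. List the numbers $\omega_l$ and $\omega_l\theta/\theta'$ as $\nu_1,\dots,\nu_{2k}$, with coefficients $(c_m)=(a,-a')$. The $j$th entry of $\Gamma_\theta a-\Gamma_{\theta'}a'$ is $R(2^j/\theta)$, where

$$R(\tau)=\frac12\sum_m\big[c_m\psi(i\tau\nu_m)+\bar c_m\psi(-i\tau\nu_m)\big]=\frac{P(\tau)}{\prod_m(1+\tau^2\nu_m^2)^2},\qquad\deg P<8k .$$

The points $2^j/\theta$ with $j(\theta)\le j\le j(\theta)+8k$ lie in $[1,2^{8k+1}]$ and are at least $1$ apart. Lagrange interpolation therefore bounds the coefficients of $P$ by $K_M\|\Gamma_\theta a-\Gamma_{\theta'}a'\|$. A bound of the same form holds for $R$ on any fixed contour at a fixed distance from the poles.

The residue of $\psi(i\tau\nu)\tau^{-1}\log\tau$ at $\tau=i/\nu$ is $-1$. Integrate $R(\tau)\tau^{-1}\log\tau$ along a fixed contour in the upper half-plane enclosing the segment $i[1/(M\omega_k),M/\omega_1]$. The integral is $-\pi i\sum c_m$. This proves (10) with a constant depending on $M$.

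Taking $\theta'=\theta$, $a'=0$ and a small circle about each $i/\omega_l$ also gives

$$|a|\le K\|\Gamma_\theta a\|.\tag{11}$$

*Distant scales.* For $x>0$,

$$|\psi(ix)|=|x\psi'(ix)|=\frac{x}{1+x^2}\le\min(x,1/x).\tag{12}$$

Thus $|(\Gamma_\theta a)_j|\le K|a|2^{-|j-j(\theta)|}$. With $n=|j(\theta)-j(\theta')|$, inequality (11) gives

$$|\langle\Gamma_\theta a,\Gamma_{\theta'}a'\rangle|\le K(1+n)2^{-n}\|\Gamma_\theta a\|\,\|\Gamma_{\theta'}a'\|.$$

Fix $M$ so that the factor is at most $1/2$ whenever $\theta/\theta'\notin[1/M,M]$. For such scales,

$$\|\Gamma_\theta a-\Gamma_{\theta'}a'\|^2\ge\tfrac12\big(\|\Gamma_\theta a\|^2+\|\Gamma_{\theta'}a'\|^2\big),$$

and (11) completes the proof of (10).

*The static map.* Following [10], set

$$\Lambda(X)=\inf_{\theta\in\Theta,\ a\in\mathbb C^k}\Big\{\operatorname{Re}\Big(i\sum_la_l\Big)+K_0\|X-\Gamma_\theta a\|\Big\}.$$

By (10), $\Lambda$ is finite and $K_0$-Lipschitz, and $\Lambda(\Gamma_\theta a)=\operatorname{Re}(i\sum a_l)$. By (12) and Plancherel's theorem, $y\mapsto X$ is bounded into $\mathcal L_2(\mathbb R;\ell^2)$ by an absolute constant. So $\mathcal N$ is Lipschitz.

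Choose disjoint compact intervals $U_l\subset(0,\infty)$ with $\omega_l$ in their interiors. Given $\theta\in\Theta$, put

$$a_l(t)=\frac1\pi\int_{\theta\omega\in U_l}\hat y(\omega)e^{i\omega t}\,d\omega .$$

The signal $\Lambda(\Gamma_\theta a(t))-\mathcal Hy(t)$ is obtained from $y$ by a multiplier. For $\omega>0$, its modulus is $0$ if $\theta\omega\in\bigcup U_l$ and $1$ otherwise.

The signal $X-\Gamma_\theta a$ is obtained from $y$ by an $\ell^2$-valued multiplier. It equals $\big(\psi(i2^j\omega)-\psi(i2^j\omega_l/\theta)\big)_j$ if $\theta\omega\in U_l$, and $(\psi(i2^j\omega))_j$ if $\theta\omega\notin\bigcup U_l$.

By (12), both multipliers have norm at most $K\delta(\theta\omega)$. Plancherel's theorem and the Lipschitz property of $\Lambda$ give (9). ∎

**Theorem 4.** *Suppose that $J(d,0)<\mu_0^2$, $J(d,\infty)<\mu_0^2$, and $\mu(\kappa)<\mu_0$ for every finite $\kappa$. Then the number $k$ of peaks is finite, and there is $\mu_1<\mu_0$ with the following property.*

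*For every $\kappa$, some filter of the form (4), with stable linear dynamics and $2p(\lceil\log_2\kappa\rceil+8k+1)$ states, has level $\mu_1$ for the nominal plant and all $\theta\in[1,\kappa]$. A countably infinite bank has level $\mu_1$ for all $\theta>0$.*

**Proof:** Put $G=G_z-dG_y$. The function $\det(\mu_0^2I-G(i\omega)^*G(i\omega))$ is rational in $\omega$, is nonzero at $0$, and vanishes at every peak. So there are finitely many peaks $0<\omega_1<\dots<\omega_k<\infty$.

Take a linear filter $F$ with level below $\mu_0$ for $\kappa=\omega_k/\omega_1$. Write $f=F(i\omega_1)-d=\alpha+i\beta$, with $\alpha,\beta$ real. Choosing $\theta=\omega_l/\omega_1$ shows that, for some $c>0$,

$$J(d+f,\omega_l)<\mu_0^2-3c,\qquad l=1,\dots,k.$$

Apply Lemma 4 to each component of $y$, with $\Theta=[1,\kappa]$ or $\Theta=(0,\infty)$. For $0<\varepsilon\le1$, define

$$z_F=(d+\varepsilon\alpha)y+\varepsilon\beta\,\mathcal Ny.\tag{13}$$

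By causality it suffices to consider nonzero $w\in\mathcal L_2$, extended by zero to negative times. Split the error as $e_1+e_2$, where

$$e_1=z-(d+\varepsilon\alpha)y-\varepsilon\beta\mathcal Hy,\qquad e_2=\varepsilon\beta(\mathcal Hy-\mathcal Ny).$$

Plancherel's theorem and (9) give

$$\|e_1\|^2\le\int J(d+\varepsilon f,\theta\omega)\,dm_w\le K\|w\|^2,\qquad \|e_2\|^2\le K\varepsilon^2\int\delta(\theta\omega)^2\,dm_w .$$

By Young's inequality, there is $K_1$, independent of $\varepsilon$ and $\Theta$, such that

$$\|e_1+e_2\|^2\le\int\Big[J(d+\varepsilon f,\theta\omega)+\varepsilon c+\varepsilon K_1\delta(\theta\omega)^2\Big]dm_w .$$

Choose an open neighborhood $U$ of the peaks on which $J(d+f,\cdot)\le\mu_0^2-3c$ and $K_1\delta^2\le c$. If $\theta\omega\in U$, convexity bounds the bracket by $\mu_0^2-c\varepsilon$. Outside $U$, compactness gives $J(d,\cdot)\le\mu_0^2-c'$ for some $c'>0$, so the bracket is at most $\mu_0^2-c'+K\varepsilon$.

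Fix $\varepsilon$ small enough that this is also at most $\mu_0^2-c\varepsilon$, and put $\mu_1^2=\mu_0^2-c\varepsilon$. The filter has $2p|\mathcal J|$ states. ∎

**Remark 4.** The hypothesis $\mu(\kappa)<\mu_0$ holds whenever Theorem 3 applies with $q>0$. There is no conflict with Remark 2, because $\Lambda$ need not be differentiable at the origin.

## 6 Robustness Against Nonlinear Uncertainty

We return to $(\Sigma_\theta)$, with $\Phi$, $\Psi$ and $\Delta$ unknown to the filter. Put

$$\sigma=\sqrt{\gamma_1^2+\gamma_2^2}+\left\|\begin{bmatrix}M_1\\M_2\end{bmatrix}\right\|\|N\|,\quad k_0=\|(s\mathbf E-A)^{-1}\|_\infty,\quad k_1=\|(s\mathbf E-A)^{-1}B\|_\infty .$$

By Lemma 4, the filter (13) has an $\mathcal L_2$ Lipschitz constant $K_F$ independent of $\Theta$.

**Proposition 1.** *Assume the hypotheses of Theorem 4 and $\sigma k_0<1$. For every $\theta\in\Theta$, the filter (13) has level*

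$$\mu_1+\frac{\sigma k_1}{1-\sigma k_0}\Big(k_0\|H\|+K_F(1+k_0\|C\|)\Big)$$

*for $(\Sigma_\theta)$.*

**Proof:** All norms are taken on a fixed interval $[0,t]$. The terms $(\Delta Ax+\Phi(x),\ \Delta Cx+\Psi(x))$ form an extra input to the nominal plant, of norm at most $\sigma\|x\|$. Replacing $s$ by $\theta s$ does not change $k_0$ or $k_1$. Hence $\|x\|\le k_1\|w\|/(1-\sigma k_0)$.

Compared with the nominal response to the same $w$, the signal $z$ changes by at most $\sigma k_0\|H\|\|x\|$, and $y$ changes by at most $\sigma(1+k_0\|C\|)\|x\|$. Theorem 4 and the Lipschitz property of the causal filter finish the proof. ∎

**Remark 5.** For small $\sigma$, this level is below $\mu_0$. The uncertainty class contains the nominal plant, so by Theorem 2 no linear filter of any order achieves this level once $\kappa$ is large.

## 7 Illustrative Example

Consider a series RLC circuit with resistance $2\zeta>0$, whose inductance and capacitance both equal $\theta$:

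$$
\theta\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix}\dot x=
\begin{bmatrix}0&1&0\\-1&0&-1\\0&2\zeta&-1\end{bmatrix}x+\begin{bmatrix}0\\1\\0\end{bmatrix}w,\qquad y=x_1,\quad z=x_2 .
$$

The capacitor voltage is measured and the current is estimated. Here $G_y=1/(s^2+2\zeta s+1)$ and $G_z=sG_y$, so

$$J(f,\omega)=\frac{|i\omega-f|^2}{(1-\omega^2)^2+4\zeta^2\omega^2}.$$

For real $f$ the numerator is $\omega^2+f^2$. Thus $d=0$ and $\mu_0=1/(2\zeta)$, with a single nondegenerate peak at $\omega=1$.

*Known scale.* The filters $s/(1+\varepsilon s)$ have level $O(\varepsilon)$, so $\mu(1)=0$.

*Linear filters.* In (5) we have $a_1=0$, $b_1=\mu_0^2$ and $Q_1(\xi)=\mu_0^2\xi^2$. Hence $q=\mu_0^2$, and Theorem 3 gives

$$\mu(\kappa)^2=\frac1{4\zeta^2}\Big(1-\frac{\pi^4+o(1)}{\log^2\kappa}\Big).$$

The constant in Theorem 2 is therefore sharp.

*Nonlinear filters.* Take $z_F=\mathcal Ny$, with $k=1$ and $\omega_1=1$. At the normalized frequency $\omega>0$, the multiplier from $w$ to $z-\mathcal Hy$ is $i(\omega-1)G_y(i\omega)$. Moreover,

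$$\delta(\omega)|G_y(i\omega)|\le|\omega-1|\,|G_y(i\omega)|\le\frac1{1+\omega}\le1 .$$

By (9), this filter has level $1+K$, where $K$ is an absolute constant. The bound is independent of both $\zeta$ and $\Theta$, whereas the best linear level tends to $1/(2\zeta)$ as $\kappa\to\infty$. So the ratio of the best linear level to the best nonlinear level is unbounded over this family.

*Infinite order is needed for all scales.* For $\theta=1$ and $w\in\mathcal L_2$, we have $z=\dot y$ and $y(0)=y(\infty)=0$. Thus $\int z\,\mathcal C(0,y)\,dt=0$, and no memoryless Lipschitz filter has level below $\mu_0$. By Theorem 1(b), no filter (4) has a level below $\mu_0$ for all $\theta>0$. By Theorem 4, the infinite bank does.

## 8 Conclusions and Future Research Directions

For a stable, impulse-free linear descriptor plant whose mass matrix is known within a factor $\kappa$, linear filter dynamics reduce the squared level by a fraction of at most $(\pi^4+o(1))/\log^2\kappa$. The constant is sharp, and for nondegenerate plants the exact coefficient can be computed from the peaks of the memoryless error. Under the hypotheses of Theorem 4, a nonsmooth filter retains a fixed improvement, which is robust to small uncertainties of the kind considered in [1].

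Two questions remain open here.

***The optimal nonlinear level.*** Theorem 4 gives a margin but does not identify the best level over all causal filters.

***Several uncertain masses.*** Our proofs use the equivalence between scaling $\mathbf E$ and scaling time. Independent factors on different blocks of $\mathbf E$ will need a different argument.
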